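\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\nb}{\mathrm{nb}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\eps}{\varepsilon}

\title{Single and Multi-Player Retraining with Few Rounds of Deployment: Minimax Rates from Minimum Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In performative prediction, empirical repeated retraining estimates the $t$-th retraining iterate at the root-$N$ rate, and Zhang, Hou and Zhang showed that its asymptotic covariance is optimal. The procedure waits $t$ times for the population to react. We determine how much of this waiting can be avoided by deploying many models side by side. For every interaction network, every H\"older smoothness $s\ge1$ and every number $k$ of rounds, we find the minimax rate for each iterate and for the stable equilibrium, up to a logarithmic factor. The exponent is given by a $k$-step recursion of minimum vertex cuts. Three consequences follow. First, under Lipschitz sensitivity alone, saving even one round costs a power of $N$. Second, if $s>1$, the efficient limit law is attained in $\log_s d+O(1)$ rounds in dimension $d$, whatever the value of $t$. Third, an iterate can be far harder to estimate than the equilibrium it approaches. On a star with $m$ players, two rounds give an exponent above $1/4$ for the equilibrium and below $2/m$ for all late iterates.
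\end{abstract}

\section{Introduction}

A prediction is \textit{performative} when acting on it changes the data that will be seen next \cite{perdomo}. Suppose that several banks revise their credit models once a quarter. The applicants at each bank respond to its own model and to those of nearby competitors. If $\theta_t$ collects all the models in quarter $t$, retraining produces a sequence
\[
\theta_{t+1}=\mathrm{sol}(\theta_t),
\]
where $\mathrm{sol}(\theta)$ is the equilibrium fitted to the population that $\theta$ induces. When feedback is weak, the sequence converges to the stable equilibrium $\theta_{PS}$ \cite{narang}.

Zhang, Hou and Zhang \cite{zhz} treat $\theta_t$ as a parameter to be estimated. Their \textit{Empirical Repeated Retraining (ERR)} deploys the current estimate, draws $N$ samples, refits, and repeats $t$ times. They prove that $\sqrt N(\hat\theta_t-\theta_t)$ has a normal limit with covariance $\Sigma_t$, and that no regular estimator in this protocol has a smaller covariance.

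This leaves open whether the $t$ rounds are needed. A regulator who wants to know where the market will be in twelve quarters would prefer not to wait twelve quarters. The second half of \cite{zhz} suggests a way out: to estimate Nash equilibria, it deploys many randomly drawn models in a single round. We allow both kinds of data collection, and everything between them, and ask how well $\theta_t$ can be estimated in $k$ rounds.

\subsection{Overview of our results}

\subsubsection{Minimax Rates}

The scalar coordinates of $\theta_1,\dots,\theta_t$ form the vertices of a directed graph, in which each vertex $v$ is an unknown function of its parents $\pa(v)$. The coordinates of $\theta_{PS}$ form a similar graph with cycles. Let $\kappa(S,T)$ be the size of a smallest vertex cut between $S$ and $T$.

\begin{theorem}[Rates, informal]
Let the retraining map be $s$-smooth. Put $a_0\equiv0$, and let $a_j(v)$ be the solution $a$ of
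\[
2a+\int_0^{a/s}\kappa\big(\{w:a_{j-1}(w)\le u\},\,\pa(v)\big)\,du=1 .
\]
With $k$ rounds of $N$ samples, the minimax error is $N^{-\min_v a_k(v)}$, up to a logarithmic factor.
\end{theorem}

The integrand is the dimension, at resolution $N^{-u}$, of the set of inputs to $v$ that remain plausible after $j-1$ rounds. It can be much smaller than the number of parents, because errors that pass through a narrow cut cannot vary independently.

\subsubsection{Efficiency}

\begin{theorem}[Rounds, informal]
If $s=1$, no design with fewer than $t$ rounds estimates $\theta_t$ at the root-$N$ rate uniformly. If $s>1$ and each player reacts to at most $D$ coordinates, a design with $\log_sD+O(1)$ rounds has the same limit law as ERR and asymptotically the same total sample size. On every network, the least number of rounds for efficiency is at most one more than the least number for the root-$N$ rate.
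\end{theorem}

\subsection{Related Work}

\paragraph{Performative prediction}
Retraining was introduced in \cite{perdomo} and extended to games in \cite{narang}. Games on networks appear in \cite{wang}. Inference on the iterates began with Li et al.\ \cite{li}, who also deploy perturbed models to estimate a Jacobian; see also \cite{gao}. Efficiency bounds are given in \cite{cutler} for $\theta_{PS}$ and in \cite{zhz} for $\theta_t$. The estimators of $\theta_t$ in these works use one round per step. Farina and Perdomo \cite{farina} bound the number of deployments needed to find a stable mixture, which is a different target and a different resource. We know of no earlier minimax rate for $\theta_t$ with fewer than $t$ rounds, or for $\theta_{PS}$ on a network with a fixed number of rounds.

\paragraph{Limited adaptivity}
The closest earlier work is by Duchi, Ruan and Yun \cite{duchi} on batched convex optimization. Exponents of the form $\frac12(1-(d/(d+2))^k)$, and lower bounds that hide one scale per round, go back to that paper. Our result for the stable point of one player with $s=1$ is close to their first-order problem, and we do not claim that exponent as new. Sampling near a pilot estimate is classical \cite{belitser}. That following $t$ pointers requires $t$ rounds is a familiar theme in communication complexity \cite{nisan}. Rates for composite functions under passive sampling are studied in \cite{juditsky,schmidt}. Our contribution is the cut recursion, with matching bounds for all networks and horizons.

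\paragraph{Cuts and ranks}
We use two known combinatorial facts. Minimum cuts for a growing set of sources can be chosen nested \cite{gallo}. A generic linear system on a graph has transfer rank equal to the number of disjoint paths \cite{lindstrom,woude}, a principle that also underlies linear network coding \cite{koetter}. We include short proofs of the versions we need.

\subsection{Notation and Definitions}

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean and operator norms. Coordinate $c$ of a model $\theta$ is $\theta[c]$. The letter $C$ denotes constants that may change between lines. They may depend on all the fixed parameters, including $k$, $t$ and the network, but not on $N$ or on the distribution map.

\section{Preliminaries}

\subsection{Problem Setup}

Player $i\in[m]$ chooses $\theta^i\in[0,1]^{d_i}$. Let $d=\sum_id_i$ and $\Theta=[0,1]^d$. Deploying $\theta\in\Theta$ produces a draw $Z=(Z^1,\dots,Z^m)$ from $\D(\theta)=\prod_i\D_i(\theta)$. The losses $\ell_i$ are known, and $G(\theta,z)=(\nabla_i\ell_i(\theta,z^i))_{i\in[m]}$.

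\begin{assumption}\label{asm:loss}
For every $z$, the map $G(\cdot,z)$ is continuous and $\alpha$-strongly monotone on $\Theta$, and $\|G\|\le B$.
\end{assumption}

The retraining map $f=\mathrm{sol}$ sends $\theta$ to the unique $y\in\Theta$ such that
\[
\big\langle \E_{Z\sim\D(\theta)}G(y,Z),\,y'-y\big\rangle\ge0\qquad\text{for all }y'\in\Theta .
\]
Replacing the expectation by an average over $n$ draws defines $\hat f_n(\theta)$, which is one step of ERR. The basic example is the \textit{squared loss} $\ell_i=\frac12\|\theta^i-z^i\|^2$ with $z\in[0,1]^d$. For this loss $f(\theta)$ is the mean of $\D(\theta)$.

\begin{lemma}\label{lem:step}
Under Assumption \ref{asm:loss}, $\Prob(\|\hat f_n(\theta)-f(\theta)\|>u)\le2d\exp\{-n\alpha^2u^2/(2dB^2)\}$.
\end{lemma}

A \textit{network} assigns to each player a known set $\nb(i)\subseteq[m]$ with $i\in\nb(i)$. For a coordinate $c$ of player $i$, let $P(c)\subseteq[d]$ be the set of coordinates of the players in $\nb(i)$, and put $D_i=|P(c)|$. Fix $s\ge1$, $L>0$ and $\rho\in(0,1)$, and let $p=\lceil s\rceil-1$.

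\begin{assumption}\label{asm:map}
The retraining map satisfies:
\begin{enumerate}
\item (Network) The coordinate $f_c(\theta)$ depends only on $\theta[P(c)]$.
\item (Smoothness) The partial derivatives of order $p$ of each $f_c$ are $(s-p)$-H\"older with constant $L$.
\item (Contraction) $\|f(\theta)-f(\theta')\|\le\rho\|\theta-\theta'\|$.
\end{enumerate}
\end{assumption}

The first condition holds if $\ell_i$ involves only $\theta^i$ and $\D_i$ reacts only to the players in $\nb(i)$. It is vacuous for the complete network. The sensitivity and compatibility conditions of \cite[Assumption 1]{zhz} imply contraction, and hence smoothness with $s=1$. Let $\mathscr D$ be the class of distribution maps that satisfy Assumption \ref{asm:map}. We fix $\theta_0$ and write $\theta_\infty=\theta_{PS}$.

\subsection{Designs with Few Rounds}

\begin{definition}
A $(k,N)$-design runs for $k$ rounds. In each round it chooses at most $N$ points of $\Theta$, with repetitions allowed, as a function of a random seed and the data from earlier rounds. It then observes an independent draw from $\D(\vartheta)$ for each chosen point $\vartheta$. For $t\in\{1,2,\dots,\infty\}$, the minimax risk for player $i$ is
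\[
\mathcal R^i_{k,t}(N)=\inf\ \sup_{\D\in\mathscr D}\E\|\hat\theta^i-\theta^i_t\| ,
\]
where the infimum is over $(k,N)$-designs and estimators.
\end{definition}

ERR is a $(t,N)$-design. By Lemma \ref{lem:step} and contraction, its risk is at most $CN^{-1/2}$.

\subsection{The Dependency Graph and Its Cuts}

For finite $t$, let $V=[d]\times[t]$. The vertex $(c,l)$ lies in \textit{layer} $l$. Its parents are $\pa(c,l)=P(c)\times\{l-1\}$ if $l\ge2$, and it has no parents if $l=1$. Put $x^*_{(c,l)}=\theta_l[c]$. For $t=\infty$, let $V=[d]$, $\pa(c)=P(c)$ and $x^*=\theta_{PS}$. Edges point from parents to children. In both cases
\[
x^*_v=F_v(x^*_{\pa(v)})\qquad(v\in V),
\]
where $F_v=f_c$ for a vertex of coordinate $c$, except that $F_{(c,1)}$ is the constant $f_c(\theta_0)$. The map $F=(F_v)$ is a $\rho$-contraction of $[0,1]^V$, and $x^*$ is its unique fixed point.

For $S,T\subseteq V$, let $\kappa(S,T)$ be the largest number of vertex-disjoint directed paths from $S$ to $T$. A single vertex counts as a path. By Menger's theorem \cite{schrijver}, $\kappa(S,T)$ is also the least size of a vertex set that meets every path from $S$ to $T$. For $a:V\to[0,\infty)$ and $b\ge0$, put
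\[
H_a(T,b)=\int_0^b\kappa\big(\{w:a(w)\le u\},T\big)\,du .
\]

\begin{definition}[Cut exponents]
Let $a_0\equiv0$. For $j\ge1$, let $a_j(v)\in(0,\frac12]$ be the unique solution of
\begin{equation}\label{eq:rec}
2a_j(v)+H_{a_{j-1}}\big(\pa(v),\,a_j(v)/s\big)=1 .
\end{equation}
Let $\gamma^i_{k,t}$ be the minimum of $a_k(w)$ over the vertices $w$ that have a path to a coordinate of $\theta_t^i$. Let $\gamma_{k,t}=\min_i\gamma^i_{k,t}=\min_{w\in V}a_k(w)$.
\end{definition}

\section{Retraining Iterates and Stable Equilibria}

\subsection{Parallel Empirical Retraining}

Algorithm \ref{alg} keeps a set of plausible values for the whole vector $x^*$. In each round it learns every $F_v$ on the inputs that are still plausible. The constants $K_j$ are chosen in the proof.

\begin{algorithm}[ht]
\caption{Parallel Empirical Retraining}\label{alg}
\begin{algorithmic}
\State {\bf Input:} $\eps=(\log N)/N$ and $\mathcal C_0=[0,1]^V$. Run Steps 1--4 for $j=1,\dots,k$.
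\State {\bf Step 1:} For each $v$, partition $[0,1]^{\pa(v)}$ into cubes of side $1/\lceil\eps^{-a_j(v)/s}\rceil$. Call a cube active if it meets the projection of $\mathcal C_{j-1}$. Place a regular grid of $(p+1)^{|\pa(v)|}$ nodes in each active cube. A vertex without parents has one node.
\State {\bf Step 2:} Divide $N/|V|$ draws equally among the nodes of $v$, rounding down. If $v$ has coordinate $c$, deploy for each node a model $\vartheta$ with $\vartheta[P(c)]$ equal to that node, or $\vartheta=\theta_0$ if $v$ has no parents. Record coordinate $c$ of the empirical retraining step.
\State {\bf Step 3:} On each active cube, let $\hat F_v$ be the polynomial of degree at most $p$ in each variable that interpolates the recorded values.
\State {\bf Step 4:} Set $\mathcal C_j=\{x\in\mathcal C_{j-1}:|x_v-\hat F_v(x_{\pa(v)})|\le K_j\eps^{a_j(v)}\text{ for all }v\}$.
\State {\bf Output:} A point $\hat x\in\mathcal C_k$. If a set is empty or a node receives no draw, output $0$.
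\end{algorithmic}
\end{algorithm}

The cost of a round is governed by the number of active cubes. The next lemma bounds this number by cuts.

\begin{lemma}[Covering]\label{lem:cover}
For $a:V\to[0,\infty)$, $K\ge1$ and $\eps\in(0,1)$, let
\[
\mathcal A(a,K)=\{x\in[0,1]^V:|x_w-F_w(x_{\pa(w)})|\le K\eps^{a(w)}\text{ for all }w\}.
\]
For $T\subseteq V$ and $b>0$, the projection of $\mathcal A(a,K)$ on the coordinates $T$ is covered by at most $C\eps^{-H_a(T,b)}$ sets of diameter at most $C\eps^b$. Here $C$ depends only on $|V|$, $\rho$ and $K$.
\end{lemma}

\begin{theorem}[Upper Bound]\label{thm:upper}
Suppose Assumption \ref{asm:loss} holds. For every network, $s\ge1$, $k\ge1$, $t\le\infty$ and $i\in[m]$, and all large $N$, Algorithm \ref{alg} gives
\[
\mathcal R^i_{k,t}(N)\le C\,(N/\log N)^{-\gamma^i_{k,t}} .
\]
\end{theorem}

\subsection{Minimax Lower Bound}

Our main result is that no design improves on this exponent.

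\begin{theorem}[Lower Bound]\label{thm:lower}
Consider the squared loss. Fix any network, $s\ge1$, $L>0$, $\rho\in(0,1)$, $\theta_0\in\Theta$, $k\ge1$, $t\le\infty$ and $i\in[m]$. There is a constant $C$ such that, for every $N$, every $(k,N)$-design and every estimator,
\[
\sup_{\D\in\mathscr D}\Prob\Big(\|\hat\theta^i-\theta^i_t\|\ge C^{-1}N^{-\gamma^i_{k,t}}\Big)\ge\frac14 .
\]
In particular, $\mathcal R^i_{k,t}(N)\ge (4C)^{-1}N^{-\gamma^i_{k,t}}$.
\end{theorem}

The hard maps start from a generic linear system, which carries independent errors through every cut at full capacity. To it we add one random field of small bumps for each round. The bumps of level $j-1$ spread the true input of $v$ over so many cubes that round $j$ cannot sample the right cube often enough. The bumps of level $j$ therefore stay unknown, and they play the same role in the next round.

\begin{remark}
The hard instances satisfy \cite[Assumption 1]{zhz}. They have compact sample spaces, infinitely differentiable retraining maps and interior iterates. For finite $t$ they also satisfy the condition $\theta_{t-1}\ne\theta_{PS}$ of the convolution theorem in \cite{zhz}.
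\end{remark}

\subsection{Efficiency}

We now ask when fewer rounds can reproduce the limit law of ERR.

\begin{assumption}\label{asm:clt}
The iterates $\theta_1,\dots,\theta_t$ are interior. For each $l\in[t]$ and each deterministic sequence $\vartheta_N\to\theta_{l-1}$, we have $\sqrt N(\hat f_N(\vartheta_N)-f(\vartheta_N))\xrightarrow{d}\mathcal N(0,\Omega_l)$.
\end{assumption}

This is the one-step normality on which \cite[Theorem 3]{zhz} is built, with $\Omega_l$ the sandwich covariance given there. For the squared loss and a Wasserstein-continuous distribution map, it follows from the Lindeberg theorem. The covariance of ERR is then given by
\[
\Sigma_1=\Omega_1,\qquad\Sigma_{l+1}=\Omega_{l+1}+J_l\Sigma_lJ_l^\top,
\]
where $J_l$ is the Jacobian of $f$ at $\theta_l$.

\begin{theorem}[Efficiency in Few Rounds]\label{thm:eff}
Let $k\ge2$ and $2\le t<\infty$.
\begin{enumerate}
\item If $s\gamma_{k-1,t-1}>\frac12$, there is a design with $k$ rounds and $(1+o(1))tN$ draws in total such that, under Assumptions \ref{asm:loss}--\ref{asm:clt},
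\[
\sqrt N(\hat\theta_t-\theta_t)\xrightarrow{d}\mathcal N(0,\Sigma_t).
\]
\item If $s\gamma_{k-1,t-1}<\frac12$, then $\gamma_{k,t}<\frac12$. For the squared loss, no design with $k$ rounds and $O(N)$ draws is then root-$N$ consistent uniformly over $\mathscr D$.
\item If $s\gamma_{k-1,t-1}=\frac12$ and $s>1$, the first conclusion holds with $k+1$ rounds.
\end{enumerate}
\end{theorem}

\begin{remark}
We do not determine the exact power of the logarithm in Theorem \ref{thm:upper}, nor whether the extra round in the third case is needed.
\end{remark}

\section{Special Case: Single-player and Regular Networks}

For an integer $D\ge1$, define
\[
\varphi_0=0,\qquad\varphi_j=\min\Big\{\frac12,\ \frac{s(1+D\varphi_{j-1})}{2s+D}\Big\},\qquad k^*(D,s)=\inf\Big\{k:\varphi_k=\frac12\Big\}.
\]

\begin{corollary}\label{cor:regular}
Let $D=\max_iD_i$.
\begin{enumerate}
\item On every network, $\gamma_{k,t}\ge\varphi_k$, and $\gamma_{k,t}=\frac12$ when $k\ge t$. If $s=1$ and $k<t$, then $\gamma^i_{k,t}<\frac12$ for every player.
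\item If $D_i=D$ for all $i$, then $\gamma^i_{k,t}=\varphi_k$ whenever $k<t\le\infty$.
\item If $s=1$, then $\varphi_k=\frac12\big(1-(D/(D+2))^k\big)$. For fixed $s>1$, $k^*(D,s)$ is finite and equals $\log_sD+O(1)$.
\end{enumerate}
\end{corollary}

The second part covers a single player and the unrestricted game of \cite{zhz}, both with $D=d$. In these models the exponent $\frac12$ requires exactly $\min\{t,k^*(d,s)\}$ rounds. Under Lipschitz sensitivity alone, ERR is thus optimal in rounds as well as in covariance. If $d<2s(s-1)$, Theorem \ref{thm:eff} attains $\Sigma_t$ in two rounds for every $t$.

\section{Special Case: Symmetric Networks}

On a regular network, late iterates and the equilibrium have the same exponent. This fails in general. Neighbors can store the errors that one player makes at different times and return them all at once.

\begin{corollary}\label{cor:sym}
Suppose that $d_i=1$ for all $i$, and that $i'\in\nb(i)$ exactly when $i\in\nb(i')$. Let $D=\max_iD_i$. Then $\gamma_{k,t}=\varphi_k$ for all finite $t\ge(k-1)D+2$.
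\end{corollary}

\begin{example}[Star]\label{ex:star}
A national bank competes with $m-1$ local banks, where $m\ge6$. All actions are scalar, $\nb(1)=[m]$, and $\nb(i)=\{1,i\}$ for $i\ge2$. For $s=1$ and two rounds,
\[
\gamma_{2,t}=
\begin{cases}
\dfrac{m+t}{t(m+2)}, & 8\le t\le m+2,\\[2ex]
\dfrac{2(m+1)}{(m+2)^2}, & m+2\le t<\infty,\\[2ex]
\dfrac14+\dfrac1{4(m+2)}+\dfrac1{(m+2)^2}, & t=\infty .
\end{cases}
\]
For $s=2$, three rounds give the exponent $\frac12$ for $\theta_{PS}$, whatever the value of $m$. All sufficiently late iterates require $\log_2m+O(1)$ rounds.
\end{example}

With $s=1$ and one round, each coordinate of $\theta_{PS}$ in the star can be located only to within about $N^{-1/(m+2)}$. Yet the plausible values lie in a thin tube around a curve, and the second round needs to explore only that tube. For a late iterate the corresponding set can have full dimension. There is no conflict with $\theta_t\to\theta_{PS}$, because the constant in Theorem \ref{thm:lower} depends on $t$.

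\appendix
\section{Theoretical proofs}

\subsection{Upper bound}

\subsubsection{Proof of Lemma \ref{lem:step}}

Let $\bar G$ and $\bar G_n$ be the population and empirical averages of $G$, and let $y=f(\theta)$ and $\hat y=\hat f_n(\theta)$. Strong monotonicity and the two variational inequalities give
\[
\alpha\|\hat y-y\|^2\le\langle\bar G_n(\hat y)-\bar G_n(y),\hat y-y\rangle\le\langle\bar G(y)-\bar G_n(y),\hat y-y\rangle .
\]
Hence $\alpha\|\hat y-y\|\le\|\bar G_n(y)-\bar G(y)\|$. Apply Hoeffding's inequality to each coordinate. \qed

\subsubsection{Proof of Lemma \ref{lem:cover}}

\textbf{Propagation of errors.} For $U\subseteq V$, let $\pa(U)=\bigcup_{v\in U}\pa(v)$ and $\partial U=\pa(U)\setminus U$. The block $F_U$ is $\rho$-Lipschitz and depends only on the coordinates in $U\cup\partial U$. For $x,x'\in\mathcal A(a,K)$ we therefore have
\begin{equation}\label{eq:prop}
(1-\rho)\|x_U-x'_U\|\le\|x_{\partial U}-x'_{\partial U}\|+2K\sqrt{|V|}\,\max_{w\in U}\eps^{a(w)} .
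\end{equation}

\textbf{Nested cuts.} Put $\cut(U)=(T\cup\pa(U))\setminus U$. We claim that
\begin{equation}\label{eq:menger}
\kappa(S,T)=\min\{|\cut(U)|:U\cap S=\emptyset\}.
\end{equation}
If $U\cap S=\emptyset$, the last vertex outside $U$ on any path from $S$ to $T$ belongs to $\cut(U)$. Conversely, suppose that $Y$ meets all such paths. Let $U$ consist of the vertices that have a path to $T$ avoiding $Y$. Then $U\cap S=\emptyset$ and $\cut(U)\subseteq Y$. Menger's theorem gives \eqref{eq:menger}.

The function $|\cut(U)|=|T\cup U\cup\pa(U)|-|U|$ is submodular, because its first term is a coverage function. Let $S\subseteq S'$ have minimizers $U$ and $U'$ in \eqref{eq:menger}. Since $U\cup U'$ avoids $S$,
\[
|\cut(U\cap U')|\le|\cut(U')|+|\cut(U)|-|\cut(U\cup U')|\le|\cut(U')| .
\]
So $U\cap U'$ is also a minimizer for $S'$.

Let $0=u_0<\dots<u_n=b$ consist of $0$, $b$ and the values of $a$ between them. We can thus choose minimizers $U_0\supseteq\dots\supseteq U_{n-1}$ for the sets $S_q=\{w:a(w)\le u_q\}$. The sets $W_q=U_q\cup\cut(U_q)=T\cup U_q\cup\pa(U_q)$ decrease and contain $T$. Every $w\in U_q$ has $a(w)\ge u_{q+1}$. Put $W_{-1}=V$.

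\textbf{Refinement.} We show by induction on $q$ that $\mathcal A(a,K)$ splits into at most $C\eps^{-H_a(T,u_q)}$ pieces, on each of which the coordinates in $W_{q-1}$ vary by at most $C\eps^{u_q}$. For $q=0$ one piece suffices.

Suppose the claim holds for some $q<n$. Since $\cut(U_q)\subseteq W_{q-1}$, each piece splits into at most
\[
C\eps^{-(u_{q+1}-u_q)|\cut(U_q)|}=C\eps^{-(H_a(T,u_{q+1})-H_a(T,u_q))}
\]
parts on which the coordinates in $\cut(U_q)$ vary by at most $\eps^{u_{q+1}}$. As $\partial U_q\subseteq\cut(U_q)$, inequality \eqref{eq:prop} shows that the coordinates in $U_q$ vary by at most $C\eps^{u_{q+1}}$ on each part. This proves the claim for $q+1$. The case $q=n$ is the lemma. \qed

\subsubsection{Proof of Theorem \ref{thm:upper}}

We show by induction that, with probability $1-O(1/N)$,
\begin{equation}\label{eq:inv}
x^*\in\mathcal C_j\subseteq\mathcal A(a_j,2K_j).
\end{equation}
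This holds for $j=0$ with $K_0=1$. Condition on the first $j-1$ rounds, and suppose that it holds for $j-1$.

Apply Lemma \ref{lem:cover} with $T=\pa(v)$ and $b=a_j(v)/s$. Each covering set meets at most $C$ cubes. By \eqref{eq:rec}, the vertex $v$ has at most $C\eps^{2a_j(v)-1}$ nodes. For large $N$, each of them receives at least $C^{-1}\eps^{-2a_j(v)}\log N$ draws. Lemma \ref{lem:step} and a union bound over at most $N$ nodes show that, with probability $1-O(1/N)$, every recorded value for $v$ has error at most $C\eps^{a_j(v)}$.

Interpolation on the grid reproduces the Taylor polynomial of degree $p$. Its operator norm in the supremum norm does not depend on the size of the cube. The Taylor remainder on a cube is at most $C(\eps^{a_j(v)/s})^s$. Hence $|\hat F_v-F_v|\le K_j\eps^{a_j(v)}$ on all active cubes, for a constant $K_j\ge1$ determined by $K_{j-1}$ and the fixed parameters. Both parts of \eqref{eq:inv} follow from Step 4.

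The set $\mathcal C_k$ is semialgebraic in the recorded values, so $\hat x$ can be chosen measurably. Let $U$ be the set of vertices with a path to a coordinate of $\theta^i_t$. Then $\partial U=\emptyset$, and \eqref{eq:prop} gives $\|\hat x_U-x^*_U\|\le C\eps^{\gamma^i_{k,t}}$ on the event \eqref{eq:inv} with $j=k$. The complement contributes $O(1/N)$ to the risk. Taking $U=V$ also gives
\begin{equation}\label{eq:pilot}
\E\|\hat x-x^*\|\le C\eps^{\gamma_{k,t}},
\end{equation}
which we use below. \qed

\subsection{Lower bound}

We construct a prior on $\mathscr D$ and bound the error probability under it. A matrix $A\in\R^{V\times V}$ is \textit{supported on the graph} if $A_{vw}=0$ whenever $w\notin\pa(v)$.

\subsubsection{Generic linear systems}

\begin{lemma}\label{lem:generic}
For a dense set of matrices $A$ supported on the graph, $\Gamma=(\mathrm{Id}-A)^{-1}$ exists and $\operatorname{rank}\Gamma_{T,S}\ge\kappa(S,T)$ for all $S,T\subseteq V$. For such $A$ and any $a$, $T$ and $b$, there is a set $I\subseteq V$ such that $\Gamma_{T,I}$ has independent columns and
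\[
\sum_{w\in I}(b-a(w))\ge H_a(T,b).
\]
\end{lemma}

\begin{proof}
Fix $\kappa(S,T)$ disjoint paths from $S$ to $T$. Consider the minor of $\Gamma$ whose rows are their last vertices and whose columns are their first vertices. It is a rational function of $A$. If $A$ is one on the edges of the paths and zero elsewhere, then $A$ is nilpotent, $\Gamma=\sum_nA^n$, and the minor is $\pm1$. So the minor is nonzero outside a proper algebraic set. There are finitely many pairs $(S,T)$, which proves the first claim.

For the second, go through the vertices with $a(w)\le b$ in increasing order of $a$. Keep $w$ if its column in $\Gamma_{T,V}$ is independent of those already kept. The resulting set $I$ satisfies $|I\cap\{a\le u\}|=\operatorname{rank}\Gamma_{T,\{a\le u\}}$ for $u\le b$. Integrate over $u\in[0,b]$.
\end{proof}

\subsubsection{Construction of the prior}

\textbf{Reference trajectory.} Let $\lambda=\frac12\min\{\rho,L,1/(8\sqrt d)\}$. Choose $\mu\in[0.45,0.55]$ different from every coordinate of $\theta_0$. Let $V_c$ be the set of vertices of coordinate $c$.

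For finite $t$, put $y_{(c,l)}=\mu+\lambda^l(\theta_0[c]-\mu)$ for $0\le l\le t$. For each $c$ these numbers are distinct. Choose $R\in(0,0.1)$ so that they are more than $5R$ apart. Fix a smooth $\chi:\R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $(-2,2)$, and let
\[
\chi_{(c,l)}(\theta)=\chi\big((\theta[c]-y_{(c,l-1)})/R\big).
\]
The functions $\chi_v$ with $v\in V_c$ have disjoint supports. Let $A^0$ equal $\lambda$ on the edges $(c,l-1)\to(c,l)$ and zero elsewhere. For $t=\infty$, put instead $y_c=\mu$, $R=0.1$, $\chi_c\equiv1$ and $A^0=\lambda\,\mathrm{Id}$.

Choose $A=A^0+A'$ as in Lemma \ref{lem:generic}, with $A'$ small as specified below and $\|A\|\le\frac14$. Let $\sigma>0$ be the least singular value among the nonempty submatrices of $\Gamma$ with independent columns.

\textbf{Bumps.} Put $\eta=1/(6k|V|)$ and $\delta=\eta/(4d)$. For constants $0<\tau_j\le\tau_0\le1$, to be chosen in increasing order of $j$, put
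\[
h_{j,v}=N^{-a_j(v)/s},\qquad e_{j,v}=\tau_jN^{-a_j(v)}\qquad(0\le j\le k).
\]
If $j\ge1$ and $v$ has parents, partition $\R^{\pa(v)}$ by a grid of cubes of side $h_{j,v}$ with a uniformly random shift. The \textit{core} of a cube $Q$ is the set of its points at distance at least $\delta h_{j,v}$ from its boundary. Let $\psi_Q$ be a smooth function with values in $[0,1]$ that is supported in the interior of $Q$ and equals one on the core. We obtain these functions by rescaling one fixed function in each dimension. If $j=0$ or $v$ has no parents, there is one cube. It and its core are the whole space, and $\psi_Q\equiv1$. Define
\[
g_{j,v}=\sum_Q\xi_{j,v,Q}\,\psi_Q,\qquad\xi_{j,v,Q}\sim\mathrm{Unif}[-e_{j,v},e_{j,v}].
\]
All coefficients and shifts are independent. We call $j$ the \textit{level}, and write $g_j(x)=(g_{j,v}(x_{\pa(v)}))_{v\in V}$.

\textbf{The distribution map.} For $v\in V_c$, let $\pi_v\theta\in\R^{\pa(v)}$ be the vector $\theta[P(c)]$ indexed by $\pa(v)$. It is the empty vector if $v$ has no parents. Set
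\begin{equation}\label{eq:hard}
f_c(\theta)=\mu+\lambda(\theta[c]-\mu)+\sum_{v\in V_c}\chi_v(\theta)\Big\{\sum_{w\in\pa(v)}A'_{vw}\big((\pi_v\theta)_w-y_w\big)+\sum_{j=0}^kg_{j,v}(\pi_v\theta)\Big\}.
\end{equation}
Under $\D(\theta)$, the coordinates of $Z$ are independent Bernoulli variables with means $f_c(\theta)$.

We check that this map is admissible. With $h=h_{j,v}\le1$, the derivatives of order $q\le p+1$ of $\chi_v\cdot(g_{j,v}\circ\pi_v)$ are bounded by $C\tau_0h^{s-q}$. Its Lipschitz constant is therefore at most $C\tau_0$, since $s\ge1$. Over a distance $r$, its derivatives of order $p$ change by at most
\[
C\tau_0\min\{h^{s-p},h^{s-p-1}r\}\le C\tau_0r^{s-p}.
\]
The terms containing $A'$ have all derivatives up to order $p+1$ bounded by $C\|A'\|$. So if $A'$ and then $\tau_0$ are small enough, $f$ takes values in $[\frac14,\frac34]^d$, is $2\lambda$-Lipschitz, and satisfies Assumption \ref{asm:map}. This holds for every $N$ and all values of the shifts and coefficients. Coupling the Bernoulli coordinates shows that $\D_i$ is $2\lambda\sqrt{d_i}$-sensitive in Wasserstein-1 distance. As $4\lambda^2d<1$, the compatibility condition of \cite{zhz} holds too.

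Decrease $\tau_0$ further so that $2\tau_0\le\delta$, and so that the sum of any subset of $g_0,\dots,g_k$ has norm at most $R/2$ and Lipschitz constant at most $\min\{\frac14,\frac\sigma8\}$. Then
\begin{equation}\label{eq:system}
x\longmapsto y+A(x-y)+\sum_{j=0}^kg_j(x)
\end{equation}
is a $\frac12$-contraction of $\R^V$, and its fixed point is within $R$ of $y$. Within that distance it coincides with $F$, by \eqref{eq:hard}. Its fixed point is therefore $x^*$.

\subsubsection{A small-ball inequality}

Fix a design. Let $\mathcal G_j$ be generated by its seed, the data from rounds $1,\dots,j$, all the shifts, and all the coefficients of levels other than $j$. The points deployed in rounds $1,\dots,j+1$ are $\mathcal G_j$-measurable.

Each mean $f_c(\vartheta)$ involves at most one coefficient of level $j$. Given the seed, the likelihood is a product of Bernoulli factors, so it factorizes over these coefficients. Hence they are independent given $\mathcal G_j$. Call a cube of level $j$ \textit{unresolved} if the conditional density of its coefficient given $\mathcal G_j$ is everywhere at most twice the prior density. This property is $\mathcal G_j$-measurable. Let $E_j$ be the event that, for every $v$, the point $x^*_{\pa(v)}$ lies in the core of an unresolved cube of level $j$ for $v$. Note that $\Prob(E_0)=1$.

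\begin{lemma}\label{lem:ball}
Suppose that $\Gamma_{T,I}$ has independent columns and that $\zeta\in\R^T$ is $\mathcal G_j$-measurable. Then for every $h>0$,
\[
\Prob\big(E_j,\ \|x^*_T-\zeta\|_\infty\le h\ \big|\ \mathcal G_j\big)\le C_0\prod_{w\in I}\frac h{e_{j,w}},
\]
where $C_0$ depends only on $|V|$ and $\sigma$.
\end{lemma}

\begin{proof}
Condition on $\mathcal G_j$, which fixes $\bar g=\sum_{j'\ne j}g_{j'}$. For $z\in\R^V$, let $X(z)$ be the unique solution of
\[
x=y+A(x-y)+\bar g(x)+z .
\]
Let $\mathcal B=\{z:\|X(z)_T-\zeta\|_\infty\le h\}$, and let $\nu$ be the uniform law on $\prod_v[-e_{j,v},e_{j,v}]$.

For a choice $\mathbf Q=(Q_v)_{v\in V}$ of one cube of level $j$ per vertex, put $\xi_{\mathbf Q}=(\xi_{j,v,Q_v})_v$ and
\[
\mathcal Z_{\mathbf Q}=\{z:X(z)_{\pa(v)}\in Q_v\text{ for all }v\}.
\]
The sets $\mathcal Z_{\mathbf Q}$ are disjoint. On $E_j$, the cubes $\mathbf Q$ that contain the true inputs are unresolved, and $g_j(x^*)=\xi_{\mathbf Q}$. Thus $x^*=X(\xi_{\mathbf Q})$ and $\xi_{\mathbf Q}\in\mathcal Z_{\mathbf Q}$. By conditional independence, the probability in the lemma is at most
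\[
\sum_{\mathbf Q\text{ unresolved}}\Prob(\xi_{\mathbf Q}\in\mathcal B\cap\mathcal Z_{\mathbf Q}\mid\mathcal G_j)\le2^{|V|}\sum_{\mathbf Q}\nu(\mathcal B\cap\mathcal Z_{\mathbf Q})\le2^{|V|}\nu(\mathcal B).
\]

It remains to bound $\nu(\mathcal B)$. The map $X$ is $2$-Lipschitz, $\|\Gamma\|\le2$, and
\[
X(z)-X(z')=\Gamma(z-z')+\Gamma\big(\bar g(X(z))-\bar g(X(z'))\big).
\]
The last term has norm at most $\frac\sigma2\|z-z'\|$. If $z$ and $z'$ differ only on $I$, it follows that $\|X(z)_T-X(z')_T\|\ge\frac\sigma2\|z-z'\|$. So every section of $\mathcal B$ along the coordinates $I$ has diameter at most $4h\sqrt{|V|}/\sigma$. Fubini's theorem gives $\nu(\mathcal B)\le\prod_{w\in I}2h\sqrt{|V|}/(\sigma e_{j,w})$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}

For $j=1,\dots,k$ in turn, put $\Lambda_j=kC_0\tau_{j-1}^{-d}/\eta$ and choose $\tau_j\le\tau_0$ with $576\Lambda_j\tau_j^2\le\eta$. None of these constants depends on $N$ or on the design. We claim that
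\begin{equation}\label{eq:induct}
\Prob(E_j^c)\le\Prob(E_{j-1}^c)+3|V|\eta .
\end{equation}
Fix $v\in V_c$. Let $Q^*$ be the cube of level $j$ that contains $x^*_{\pa(v)}$. Let $n_v$ be the number of points $\vartheta$ deployed in rounds $1,\dots,j$ with $\pi_v\vartheta\in Q^*$, and put $\bar n=\Lambda_jN^{2a_j(v)}$. We bound three probabilities by $\eta$.

\textbf{The input misses the core.} This can happen only if $v$ has parents. Let $x'$ be the fixed point of \eqref{eq:system} with $g_{j,v}$ deleted. It is independent of the shift of the $(j,v)$ grid, and
\[
\|x^*-x'\|\le2e_{j,v}\le2\tau_0h_{j,v}\le\delta h_{j,v}.
\]
If $x^*_{\pa(v)}$ is outside the core, then $x'_{\pa(v)}$ is within $2\delta h_{j,v}$ of a grid hyperplane. This has probability at most $4d\delta=\eta$.

\textbf{The cube is sampled often.} Take the set $I$ from Lemma \ref{lem:generic} with $a=a_{j-1}$, $T=\pa(v)$ and $b=a_j(v)/s$. It has at most $d$ elements. Every point $\vartheta$ deployed up to round $j$ is $\mathcal G_{j-1}$-measurable. If $\pi_v\vartheta\in Q^*$, then $\|x^*_{\pa(v)}-\pi_v\vartheta\|_\infty\le N^{-b}$. Lemma \ref{lem:ball} and \eqref{eq:rec} give
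\[
\E[n_v\mathbf 1_{E_{j-1}}]\le kN\cdot C_0\tau_{j-1}^{-d}N^{-H_{a_{j-1}}(\pa(v),b)}=\eta\bar n .
\]
By Markov's inequality, $\Prob(E_{j-1},\,n_v>\bar n)\le\eta$.

\textbf{The cube is sampled rarely but is resolved.} Condition on the seed and on all shifts and coefficients. This fixes $Q^*$ and its coefficient $\xi^*$. Let $\mathcal L(\xi)$ be the log-likelihood of rounds $1,\dots,j$ as a function of this one coefficient. At most $n_v$ Bernoulli factors depend on $\xi$. Their means lie in $[\frac14,\frac34]$ and are affine in $\xi$ with slope in $[0,1]$. Hence $|\mathcal L''|\le16n_v$.

The score $\mathcal L'(\xi^*)$ is a sum of martingale differences bounded by $4$, one for each draw counted by $n_v$. Let $M$ be this sum stopped after $\lfloor\bar n\rfloor$ such draws. Then $\E M^2\le16\bar n$, and $M=\mathcal L'(\xi^*)$ when $n_v\le\bar n$. Write $e=e_{j,v}$, so that $\bar ne^2=\Lambda_j\tau_j^2$. When $n_v\le\bar n$, the oscillation of $\mathcal L$ on $[-e,e]$ is at most
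\[
2e|M|+64\bar ne^2\le2e|M|+\tfrac13 .
\]
By Chebyshev's inequality, $\Prob(2e|M|>\frac13)\le576\bar ne^2\le\eta$. Otherwise the oscillation is less than $\log2$. The conditional density given $\mathcal G_j$ is proportional to $\exp\mathcal L$, so $Q^*$ is then unresolved.

Summing the three bounds over $v$ proves \eqref{eq:induct}. It follows that $\Prob(E_k)\ge1-3k|V|\eta=\frac12$.

\textbf{Conclusion.} Choose a vertex $v$ that is a coordinate of $\theta^i_t$, and a vertex $w$ with a path to $v$, such that $a_k(w)=\gamma^i_{k,t}$. Then $\Gamma_{vw}\ne0$ by Lemma \ref{lem:generic}. The estimate $\hat x_v$ is $\mathcal G_k$-measurable. Apply Lemma \ref{lem:ball} with $T=\{v\}$, $I=\{w\}$ and $h=e_{k,w}/(4C_0)$ to obtain
\[
\Prob\Big(|\hat x_v-x^*_v|>\frac{\tau_k}{4C_0}N^{-\gamma^i_{k,t}}\Big)\ge\Prob(E_k)-\frac14\ge\frac14 .
\]
The prior is supported on $\mathscr D$, so the theorem follows. \qed

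\subsection{Efficiency}

\subsubsection{Proof of Theorem \ref{thm:eff}}

\textbf{Part 1.} We use a one-step correction of a pilot estimate, in the manner of Le Cam. The hypothesis forces $s>1$, so $f$ is continuously differentiable. Choose $1/(2s)<b<a<\gamma_{k-1,t-1}$ and put $N'=\lfloor N/\log N\rfloor$. Run Algorithm \ref{alg} for $k-1$ rounds, with horizon $t-1$ and $N'$ draws per round. By \eqref{eq:pilot}, it returns pilots with $\tilde\theta_l-\theta_l=O_P(N^{-a})$ for $1\le l<t$. Put $\tilde\theta_0=\theta_0$.

In the last round, take $N$ draws at each of $\tilde\theta_0,\dots,\tilde\theta_{t-1}$. For $1\le l<t$, let $Q_l$ be the cube of side $N^{-b}$ centered at $\tilde\theta_l$. It lies in $\Theta$ with probability tending to one. In the same round, take $N'$ draws at each node of its interpolation grid, and let $\hat P_l$ interpolate the resulting values of $\hat f_{N'}$. The total number of draws is $tN+O(N')$. Define $\hat\theta_1=\hat f_N(\theta_0)$ and
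\[
\hat\theta_{l+1}=\hat f_N(\tilde\theta_l)+\hat P_l(\hat\theta_l)-\hat P_l(\tilde\theta_l).
\]

Let $P_l$ be the interpolant of the exact values of $f$. On $Q_l$ we have $\|P_l-f\|\le CN^{-sb}=o(N^{-1/2})$. By Lemma \ref{lem:step}, the polynomial $\hat P_l-P_l$ has Lipschitz constant $O_P(N^b/\sqrt{N'})$ there.

Suppose that $\hat\theta_l-\theta_l=O_P(N^{-1/2})$, as holds for $l=1$. Then $\hat\theta_l-\tilde\theta_l=O_P(N^{-a})$, so $\hat\theta_l\in Q_l$ with probability tending to one. Since $N^{b-a}/\sqrt{N'}=o(N^{-1/2})$,
\begin{align*}
\hat\theta_{l+1}-\theta_{l+1}&=\hat f_N(\tilde\theta_l)-f(\tilde\theta_l)+f(\hat\theta_l)-f(\theta_l)+o_P(N^{-1/2})\\
&=\hat f_N(\tilde\theta_l)-f(\tilde\theta_l)+J_l(\hat\theta_l-\theta_l)+o_P(N^{-1/2}).
\end{align*}
This is $O_P(N^{-1/2})$, which continues the induction. Given the pilots, the $t$ vectors $\sqrt N(\hat f_N(\tilde\theta_l)-f(\tilde\theta_l))$ are independent. By Assumption \ref{asm:clt} and consistency of the pilots, their conditional characteristic functions converge in probability to those of $\mathcal N(0,\Omega_{l+1})$. They therefore converge jointly to independent normal vectors, and the expansion gives the covariance $\Sigma_t$.

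\textbf{Parts 2 and 3.} The exponents in layers $1,\dots,t-1$ are the same for horizons $t-1$ and $t$. These layers contain exactly the vertices that have a child when the horizon is $t$. By \eqref{eq:rec}, $a_k(v)=\frac12$ if and only if every $w$ with a path to $\pa(v)$ has $a_{k-1}(w)\ge1/(2s)$. Hence $\gamma_{k,t}=\frac12$ if and only if $s\gamma_{k-1,t-1}\ge\frac12$. Part 2 now follows from Theorem \ref{thm:lower}. In Part 3 we get $\gamma_{k,t-1}\ge\gamma_{k,t}=\frac12$, so Part 1 applies with $k+1$ rounds. \qed

\subsection{Special cases}

\subsubsection{Proof of Corollary \ref{cor:regular}}

The number $\varphi_j$ is the solution $a$ of $2a+D(a/s-\varphi_{j-1})_+=1$. If $a_{j-1}\ge\varphi_{j-1}$ at every vertex, then
\begin{equation}\label{eq:compare}
H_{a_{j-1}}(\pa(v),b)\le D(b-\varphi_{j-1})_+ ,
\end{equation}
and so $a_j\ge\varphi_j$ at every vertex.

The next three statements follow from \eqref{eq:rec} by induction on $j$. When $t=\infty$, we regard every vertex as lying in layer $\infty$.
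\begin{itemize}
\item If $v$ is in a layer $l\le j$, every vertex with a path to $\pa(v)$ has $a_{j-1}=\frac12$. Thus $a_j(v)=\frac12$.
\item If $l>j$ and $s=1$, the parents of $v$ have $a_{j-1}<\frac12$. Thus $a_j(v)<\frac12$.
\item If $l>j$ and all $D_i$ equal $D$, the $D$ parents of $v$ have exponent $\varphi_{j-1}$. Then \eqref{eq:compare} is an equality, and $a_j(v)=\varphi_j$.
\end{itemize}
This proves the first two parts. For the third, put $q=sD/(2s+D)$. Then
\[
\varphi_k=\min\Big\{\frac12,\ \frac s{2s+D}(1+q+\dots+q^{k-1})\Big\},
\]
which gives the formula for $s=1$. For $s>1$, the second entry either diverges or tends to $s/(2s+D-sD)>\frac12$, so $k^*$ is finite. It is the least $k$ with $1+\dots+q^{k-1}\ge1+D/(2s)$. Since $\log q=\log s-O(1/D)$, this equals $\log_sD+O(1)$. \qed

\subsubsection{Proof of Corollary \ref{cor:sym}}

Take a player $i$ with $D_i=D$, and let $i_2,\dots,i_D$ be its other neighbors. For $r\le\min\{D,l-1\}$, the vertices $(i,l-1),\dots,(i,l-r)$ have disjoint paths to $\pa(i,l)$. The first uses the trivial path, and for $2\le n\le r$ we use
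\begin{equation}\label{eq:paths}
(i,l-n)\to(i_n,l-n+1)\to\dots\to(i_n,l-1).
\end{equation}
We claim that $a_j(i,l)=\varphi_j$ for $l\ge(j-1)D+2$. This is immediate for $j=1$. If it holds for $j-1$ and $l\ge(j-1)D+2$, then $(i,l-1),\dots,(i,l-D)$ all have exponent $\varphi_{j-1}$. The paths above make \eqref{eq:compare} an equality, which proves the claim. Since all exponents $a_k$ are at least $\varphi_k$, the corollary follows. \qed

\subsubsection{Proof of the claims in Example \ref{ex:star}}

Call player $1$ the hub and the others leaves, and let $s=1$. Among vertices with parents, $a_1=1/(m+2)$ at the hub and $a_1=\frac14$ at the leaves.

For $t=\infty$, the second exponents of the hub and of a leaf solve
\[
2a+\Big(a-\frac1{m+2}\Big)_++n\Big(a-\frac14\Big)_+=1,
\]
with $n=m-1$ and $n=1$ respectively. The first solution is the smaller one, and it equals the stated value.

For finite $t\ge8$, let $r=\min\{t-2,m\}\ge6$. Only the hub vertices in layers $2$ and above have $a_1<\frac14$. So for $b\le\frac14$ and every $v$,
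\[
H_{a_1}(\pa(v),b)\le r\Big(b-\frac1{m+2}\Big)_+ .
\]
By \eqref{eq:paths}, equality holds for the hub in layer $t$. The solution of $2a+r(a-\frac1{m+2})_+=1$ is $a=(1+\frac r{m+2})/(r+2)$, which is less than $\frac14$. It therefore equals $\gamma_{2,t}$, and this gives both formulas.

Now let $s=2$ and $t=\infty$. The leaves have $a_1=\frac13$, so $H_{a_1}(\pa(v),b)\le b$ for $b\le\frac14$. Hence $a_2\ge\frac25>\frac14$ everywhere, and $a_3\equiv\frac12$. The statement about late iterates follows from Corollaries \ref{cor:regular} and \ref{cor:sym} with $D=m$. \qed

\end{document}
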